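# A Dimension-Only Bound on the Active-Set Changes of the Proximal Point Method for Box Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point (PP) algorithm for a box constrained quadratic program is a linear iteration as long as its active set stays the same. We prove that the active set changes at most $N_n$ times along the whole infinite sequence of iterates, where $N_n$ depends only on the number $n$ of variables. The bound is independent of the Hessian, which may be indefinite or arbitrarily ill conditioned, and of the linear term, the box, the proximal parameter and the starting point. No strict complementarity is assumed. The result follows from a uniform finiteness theorem for iterated gradients of convex piecewise quadratic functions, which also covers polyhedral constraints, gradient projection and iterative soft thresholding. As a consequence, the $K$-th PP iterate can be computed exactly from a number of subproblems that depends only on $n$. Moreover, the projected gradient flows of quadratic programs are definable, uniformly in the data, in an o-minimal structure. We show that $N_n\ge 2^{n-2}$. Our proof gives no explicit upper value.

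**Keywords:** box constrained quadratic programming · non-convex · proximal point algorithm · active set · acceleration · uniform finiteness

**Mathematics Subject Classification:** 90C20 · 90C26

## 1 Introduction

This paper concerns the box constrained quadratic program (BQP)

$$\min\ q(x)=\tfrac12x^TQx+r^Tx\qquad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $Q$ is symmetric and $l<u$, and the proximal point (PP) algorithm

$$x^{k+1}=\arg\min\{q(x)+\tfrac\gamma2|x-x^k|^2: x\in\Omega\},\qquad \gamma>\max\{0,-\lambda_{\min}(Q)\}.\tag{2}$$

The work of Luo and Tseng [12] gives $R$-linear convergence of (2). Wang, Yu and Chen [20] observed that (2) is a linear iteration while the active set is unchanged, and deduced $Q$-linear convergence to a strictly complementary limit. Their APP-Hom method tries to extrapolate to the end of each stretch with a constant active set. How much this idea can achieve depends on the number of such stretches, which they did not estimate.

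The usual approach to this question is active-set identification. Under strict complementarity, many methods find the final active set after finitely many steps [3, 4, 11]. The known estimates of that number of steps depend on the conditioning and on the smallest multiplier [15]. For degenerate convex problems, one can confine the late active sets between two fixed sets [7], or identify enough structure for linear convergence [6]. These results concern the end of the run. On a non-convex problem the iterates may first pass many saddle points, or drift for an arbitrarily long time through nearly flat regions.

In continuous time, the switches of piecewise analytic vector fields and of complementarity systems have been studied on bounded time intervals [16, 18]. Exactly integrable differential inclusions for convex quadratic programs are studied in [10], and stalling phases of Dykstra's algorithm are skipped in [19]. A bound valid for all time is known for collisions in semi-dispersing billiards [2]. It necessarily depends on the angles between the walls.

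We show that the number of active-set changes of (2) is bounded by a function of $n$ alone. We know of no earlier bound that is independent of the data. The assertion is much stronger than finiteness for each instance, because the eigenvalues and multipliers may differ by arbitrarily many orders of magnitude. It turns the extrapolation of [20] into an exact method with a uniformly bounded number of subproblems. For quadratic programs, it also gives a uniform version of the non-oscillation property conjectured for analytic gradient flows (see [9]).

The proof borrows several tools: Ramsey selection of lacunary sequences as in [1], Minty's parametrization [14], growth and decay alternatives in the spirit of Simon [17], and a Lyapunov function in self-similar variables as in Giga and Kohn [8].

Section 2 describes the proximal map. Section 3 states and proves the bound. Section 4 gives the accelerated algorithm and the continuous-time result, and Section 5 contains two examples.

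## 2 Optimality conditions and the proximal map

Let $\mathcal A_l(x)$, $\mathcal A_m(x)$ and $\mathcal A_u(x)$ be the sets of coordinates of $x$ at the lower bound, strictly between the bounds, and at the upper bound. This triple is the *active set*. A point $x^+\in\Omega$ is the PP successor of $x$ exactly when $\lambda=Qx^++r+\gamma(x^+-x)$ satisfies

$$\lambda_j\ge0\ \text{on }\mathcal A_l(x^+),\qquad \lambda_j=0\ \text{on }\mathcal A_m(x^+),\qquad \lambda_j\le0\ \text{on }\mathcal A_u(x^+).\tag{3}$$

We say that $h:\mathbb R^n\to\mathbb R$ *has $m$ pieces* if it is convex and $C^1$, and there are convex quadratic polynomials $h_1,\dots,h_m$ such that at every point $(h,\nabla h)=(h_\tau,\nabla h_\tau)$ for some $\tau$. Write $T_\tau=\nabla h_\tau$ and $M_\tau=\nabla^2h_\tau\succeq0$.

**Lemma 1.** *Let $\Omega$ be a polyhedron with $m$ nonempty faces, and let $C$ and $Q+C$ be symmetric positive definite. If*

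$$x^{k+1}=\arg\min\{q(x)+\tfrac12(x-x^k)^TC(x-x^k):x\in\Omega\},\tag{4}$$

*then $C^{1/2}x^k$ is an orbit of $\nabla h$ for a function $h$ with $m$ pieces.*

*Proof.* Put $h(v)=\max_{x\in\Omega}\{v^TC^{1/2}x-q(x)-\frac12x^TCx\}$. The maximizer $x$ is unique and $\nabla h(v)=C^{1/2}x$. Define $h_\tau$ by maximizing over the affine hull of the face $\tau$. The two maximizers agree when $x$ lies in the relative interior of $\tau$. ∎

The choice $C=\gamma I$ is PP. The choice $C=LI-Q$, with $L>\max\{0,\lambda_{\max}(Q)\}$, is gradient projection with step $1/L$. With sign patterns in place of faces, the same proof covers iterative soft thresholding.

A *$\tau$-solution* is a curve with $\xi(s+1)=T_\tau\xi(s)$, $s\in\mathbb R$, of the following form. In an orthonormal eigenbasis of $M_\tau$, its coordinate for the eigenvalue $\nu$ is $c+c'\nu^s$ if $\nu\ne0,1$, is $c'+cs$ if $\nu=1$, and is $c$ if $\nu=0$. Here $c$ is determined by $T_\tau$ and $c'$ is free. After its first step, every orbit of $T_\tau$ follows a $\tau$-solution.

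## 3 Proximal point algorithm and the number of active-set changes

### 3.1 The uniform bound

**Theorem 1.** *For all $n,m$ there is a number $N(n,m)$ with the following property. If $h:\mathbb R^n\to\mathbb R$ has $m$ pieces and $x^{k+1}=\nabla h(x^k)$, then $\{0,1,2,\dots\}$ splits into at most $N(n,m)$ intervals, on each of which $x^{k+1}=T_\tau x^k$ for one fixed $\tau$.*

**Theorem 2.** *The active set of (2) changes at most $N_n=(4n^2+1)N(n,3^n)$ times, for all $Q,r,l,u,\gamma$ and $x^0$. For (4) on a polyhedron given by $p$ inequalities, the set of active inequalities changes at most $(2pn+1)N(n,2^p)$ times.*

*Proof of Theorem 2.* Apply Lemma 1 and Theorem 1. The iterates produced in one interval follow a $\tau$-solution. The slack of each inequality is therefore a real exponential polynomial in $k$ of order at most $n+1$. By Rolle's theorem it vanishes identically or at most $n$ times. This allows $2pn$ changes inside the interval and one at its start. A box has $p=2n$ and $3^n$ faces. ∎

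**Corollary 1.** *If $q$ is bounded below on $\Omega$, then $x^k=\bar x+\sum_i\nu_i^kv_i$ for large $k$, with distinct $\nu_i\in(0,1)$ and $v_i\neq0$. Unless the sum is empty, both $|x^{k+1}-\bar x|/|x^k-\bar x|$ and the estimate $|x^{k+1}-x^k|/|x^k-x^{k-1}|$ used in [20] tend to $\max_i\nu_i$.*

*Proof.* On the last interval the iterates follow a $\tau$-solution. Its non-constant terms must decay, since $\frac\gamma2|x^{k+1}-x^k|^2\le q(x^k)-q(x^{k+1})\to0$. ∎

The rest of this section proves Theorem 1. From an orbit with many changes we subtract the $\tau$-solution that approximates it best. Energy estimates show that, on a long range, the remainder is asymptotic to a fixed nonzero vector times $c|k|^\alpha e^{\mu k}$. This term can be absorbed into another solution, which then approximates the orbit better.

### 3.2 Marks and exponential sums

Suppose Theorem 1 fails for some $n,m$. By greedy splitting we obtain a sequence of instances, each with a finite set of integer *marks*. Their number tends to infinity, and no single $T_\tau$ generates the orbit between two consecutive marks. The closed intervals between consecutive marks are *segments*, and their union is the *range*.

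To *shrink* is to pass to a subsequence of instances and to subsets of the marks whose sizes still tend to infinity. We shrink finitely many times. All limits are taken along the sequence of instances and are uniform over the range. We write $X\lesssim Y$ for $X=O(Y)$ and $X\gg Y$ for $X/Y\to\infty$.

**Lemma 2.** *Each of the following can be achieved by shrinking, and survives further shrinking.*

(i) *Given real numbers $v_k$ at the marks, there is $v^*$ such that the $v_k-v^*$ have one weak sign and $|v_k-v^*|\le2|v_k-v_{k'}|$ for all distinct marks $k,k'$.*

(ii) *Given a function on the integers of the range, its maxima over successive segments are monotone.*

*Proof.* (i) First make $v_k$ monotone. Colour each triple $a<b<c$ according to whether $|v_c-v_b|\ge|v_b-v_a|$, and apply Ramsey's theorem. If the inequality always holds, let $v^*$ be the first value. Otherwise let it be the last. Delete that mark.

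(ii) Colour the triple by comparing the maxima over $[a,b]$ and $[b,c]$. ∎

Apply (i) to $v_k=k$ and shift time so that $v^*=0$. The marks now have one sign, possibly negative, and their absolute values differ by factors of at least 2. For a point $s$ or $k$ of the range, **$t$ denotes its absolute value**.

If there are $K$ marks, deleting about $\sqrt K$ at each end separates the range from its former ends by factors tending to infinity. We do this tacitly after each step. Thus $t\to\infty$, and earlier estimates remain available for several segments beyond the current range.

In the same way we can move the range away from any bounded number of points. By keeping one of $\sqrt K$ consecutive parts, we can give a bounded monotone function oscillation $o(1)$. Moving away from a sign change gives the following fact. For monotone $\psi$, fixed $c>0$ and any $\lambda\ge0$, the inequality

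$$|\psi(s)-\psi(s')|\ge c|\log(s/s')|+\lambda|s-s'|\tag{5}$$

implies, after shrinking, that $\psi$ has one sign and $|\psi|-0.9\lambda t\to\infty$. In particular, for any real $\lambda$ depending on the instance, we may assume that $|\lambda|t$ tends to $0$ or $\infty$.

**Lemma 3.** *Let $f(s)=\sum_jc_js^{d_j}e^{\lambda_js}\not\equiv0$, with real $\lambda_j$, boundedly many terms and bounded integers $d_j\ge0$. After shrinking,*

$$f(s)=(1+o(1))\,c\,s^\alpha e^{\Lambda s},\qquad f'(s)/f(s)=\Lambda+(\alpha+o(1))/s,$$

*where $\alpha\ge0$ is a fixed integer and $\Lambda$ is one of the $\lambda_j$.*

*Proof.* Group the exponents into clusters, so that $|\lambda_j-\lambda_{j'}|t$ tends to $0$ within a cluster and to $\infty$ between clusters. Expand the part of $f$ belonging to a cluster in the divided differences of $\lambda\mapsto e^{\lambda s}$ at its exponents, taken with multiplicities. By the Hermite–Genocchi formula, the difference of order $\alpha$ is $s^\alpha/\alpha!$ times an average of $e^{\lambda s}$ over the convex hull of the cluster. It therefore has the asserted form.

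Apply (5) to the logarithm of the absolute ratio of any two nonzero terms. One term dominates each other term by a factor $\gg e^{|\Lambda-\Lambda'|t/3}$. This also absorbs the factor $1+|\Lambda-\Lambda'|t$ that appears on differentiating. ∎

### 3.3 The reference solution and the scales

By Lemma 2(i) we can choose, for each $\tau$, a $\tau$-solution $\xi_\tau$ with the following property. For each eigenvalue $\nu_i>0$ of $M_\tau$, the numbers $c_i(k)=\nu_i^{-k}(x^k-\xi_\tau(k))_i$ satisfy

$$|c_i(k)|\le2|c_i(k)-c_i(k')|\quad\text{for distinct marks }k,k'.\tag{6}$$

After shrinking, the eigenbases converge, and one of these solutions, denoted $\xi$, satisfies

$$|x^k-\xi(k)|\le|x^k-\xi_\tau(k)|\quad\text{for all }\tau\text{ and all marks }k.\tag{7}$$

The difference $x^k-\xi(k)$ does not vanish identically on any segment.

Let $\mathcal L$ consist of all means $(\lambda+\lambda')/2$, where each of $\lambda,\lambda'$ is $0$ or the logarithm of a positive eigenvalue of some $M_\tau$. Put $A=10^4$.

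**Lemma 4.** *After shrinking, there are $\mu$ and $\beta_\pm>0$ with $\beta_\pm t\to\infty$ such that:*

(i) *every $\lambda\in\mathcal L$ satisfies $(\lambda-\mu)t\to0$, or $\lambda-\mu\ge A\beta_+$, or $\lambda-\mu\le-A\beta_-$;*

(ii) *for $z^k=e^{-\mu k}(x^k-\xi(k))$, the segment maxima of $|z^k|e^{\beta_-k}$ are nondecreasing, and those of $|z^k|e^{-\beta_+k}$ are nonincreasing.*

*Proof.* Cluster $\mathcal L$ as above and choose representatives. Add one very negative and one very positive number. In each gap, of length $G$, place thresholds at distances $iG/(4A^2)$ from the left end, for $2A\le i\le4A^2-2A$.

By Lemma 2(ii), the segment maxima of $|x^k-\xi(k)|e^{-\lambda k}$ are monotone for each threshold $\lambda$. If the two added numbers are far enough out, these maxima are nondecreasing at the lowest threshold and nonincreasing at the highest. Hence they are nondecreasing and nonincreasing, respectively, at two consecutive thresholds $\lambda_-<\lambda_+$. Let $\mu$ be the representative between them if there is one, and their midpoint otherwise. Put $\beta_\pm=|\lambda_\pm-\mu|$. ∎

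With $\hat z_j=\max\{|z^j|,|z^{j+1}|\}$ and $j,j+1$ in the present range, define once and for all the envelope

$$\rho_0(k)=\max_j\ \hat z_j\exp\big(-\beta_+(j-k)_+-\beta_-(k-j)_+\big).$$

Then $\hat z_k\le\rho_0(k)$ and

$$e^{-\beta_-}\le\rho_0(k+1)/\rho_0(k)\le e^{\beta_+}.\tag{8}$$

By Lemma 4(ii), a maximizing $j$ can be found within three segments of $k$. We call it a *peak* for $k$. By (8), it satisfies $\rho_0(j)=\hat z_j$.

Put $\theta=e^\mu$ and

$$H(s,z)=\theta^{-2s-1}\big[h(\xi(s)+\theta^sz)-\theta^s\xi(s+1)^Tz\big],\qquad \Phi(s,y)=|y|^2-\min_z\big\{H(s,z)+\tfrac12|z-2y|^2\big\}.$$

Gradients refer to the second argument, so $z^{k+1}=\nabla H(k,z^k)$. If $z$ is the minimizer and $z^+=\nabla H(s,z)$, then

$$y=\tfrac12(z+z^+),\qquad g:=\nabla\Phi(s,y)=z-z^+,\qquad \Phi+\tfrac14|g|^2=\tfrac12|z|^2-H(s,z).$$

For two points $y,\tilde y$ with gradients $g,\tilde g$, convexity of $H(s,\cdot)$ therefore gives

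$$\Phi(s,\tilde y)+\tfrac14|\tilde g|^2\le\Phi(s,y)-\tfrac14|g|^2+\tfrac12\big|(\tilde y+\tfrac12\tilde g)-(y-\tfrac12g)\big|^2.\tag{9}$$

Along the orbit we write $y^k=\frac12(z^k+z^{k+1})$, $g^k=z^k-z^{k+1}=\nabla\Phi(k,y^k)$ and $D_k=|g^k|^2$.

Replacing $h$ by $h_\tau$ gives, in the eigenbasis of $M_\tau$,

$$\Phi_\tau(s,y)=\sum_i\big(\tfrac12a_iy_i^2-b_i(s)y_i\big)+e_\tau(s),\qquad a_i=2\,\frac{1-\chi_i}{1+\chi_i},\qquad \chi_i=\nu_i/\theta .$$

Here $b_i(s)=2\theta^{-s-1}(T_\tau\xi(s)-\xi(s+1))_i/(1+\chi_i)$. The functions $b_i$ and $e_\tau$ are sums as in Lemma 3, with exponents in $\mathcal L-\mu$ and $2(\mathcal L-\mu)$ respectively.

At each $(s,y)$ some $\tau$ is *active*, meaning that $(\Phi,\nabla\Phi)=(\Phi_\tau,\nabla\Phi_\tau)$ there. Along a compact analytic path, $(\Phi,\nabla\Phi)$ is a continuous selection from finitely many analytic functions. Outside a finite set, its derivative is therefore that of an active piece. In particular $\nabla\Phi$ is 2-Lipschitz in $y$.

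A pair $(\tau,i)$ is a *mode*. By Lemma 4(i), a mode is either *slow*, meaning $a_it\to0$, or *fast*, meaning $\chi_i\ge e^{A\beta_+}$ or $\chi_i\le e^{-A\beta_-}$. For a fast mode $|a_i|t\to\infty$, and we put $\pi_i=b_i/a_i$. Consider the finite list of functions

- $|\pi_i|$ and $t|\pi_i'|$ for fast modes;
- $t|b_i|$ for slow modes;
- $(t|\Delta|)^{1/2}$, where $\Delta$ is a difference of two functions of the form $e_\tau-\sum_{i\in S}b_i^2/(2a_i)$, with $S$ any set of fast modes of $\tau$.

By Lemma 3, each nonzero function in the list is asymptotic to a *scale* $\ell(s)=ct^\alpha e^{\Lambda s}$, with $\Lambda=0$, $\Lambda\ge A\beta_+$ or $\Lambda\le-A\beta_-$. We have $\alpha\ge\frac12$, except possibly for $|\pi_i|$. By (5), we may assume that the ratio of any two scales has a limit in $[0,\infty]$, and that the scales with $\Lambda=0$ are ordered.

Call a scale *large* if $\ell\gg\rho_0$. **Shrink until no further shrinking can make another scale large.** The remaining scales, and the functions that vanish identically, are *small*. A mode is large or small according to $|\pi_i|$ if it is fast, and to $t|b_i|$ if it is slow.

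Let $\ell_*$ be the greatest small scale with $\Lambda=0$. Let $\delta_0$ be the greatest such scale with $\alpha>0$. Either is zero if there is none. Define

$$\rho=\max\{\rho_0,\ell_*\},\qquad \eta=\delta_0/\rho+t\max_{\text{slow}}|a_i|+e^{-\beta_+t}+e^{-\beta_-t}.$$

Then $\rho$ satisfies (8), and $\eta=\delta_0/\rho+o(1)\lesssim1$. Let $\delta(k)$ be the maximum of $(1+|\Lambda|t)\ell(s)$ over $|s-k|\le1$ and over the non-constant small scales. Empty maxima are zero.

**Lemma 5.** *After shrinking, the following hold for $\frac1{16}\le k'/k\le16$ and $|s-k|\le1$:*

$$\ell(s)\gg(1+|\Lambda|t)\rho(k')\ \text{ for every large scale},\qquad \delta(k)\lesssim\eta(k')\rho(k').$$

*Proof.* A large scale satisfies $\ell\gg\ell_*$, since otherwise $\ell_*$ would be large. Hence $\ell\gg\rho$. This settles the scales with $\Lambda=0$, for which $\ell(s)\asymp\ell(k')$.

Let $\Lambda\ge A\beta_+$; the other case is symmetric. By (8) and (5), $|\log(\ell/\rho)|\ge0.8\Lambda t$. The sign is positive for large scales and, by maximality, negative for small ones. To compare $\ell(k)$ with $\rho(k')$, use that $\ell$ is increasing in one time direction, and the bound $e^{\beta_+}$ in (8) in the other. This gives $|\log(\ell(k)/\rho(k'))|\ge\Lambda t/20$ with the same sign. The additional factor $e^{\Lambda}(1+\Lambda t)$ is $e^{o(\Lambda t)}$. ∎

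For each $\tau$ put $\kappa_\tau=e_\tau-\sum b_i^2/(2a_i)$, summed over its small fast modes. With $\rho=\rho(k)$, $\delta=\delta(k)\lesssim\rho$ and $|s-k|\le1$, Lemmas 3 and 5 give the following bounds.

| Object | Small | Large |
|---|---|---|
| fast mode | $\lvert\pi_i\rvert\lesssim\rho,\ \ t\lvert\pi_i'\rvert\lesssim\delta$ | $\lvert b_i\rvert\gg\lvert a_i\rvert\rho,\ \ b_i'=o(b_i^2/\rho)$ |
| slow mode | $t\lvert b_i\rvert+t^2\lvert b_i'\rvert\lesssim\delta$ | $\lvert b_i\rvert\gg\rho/t,\ \ b_i'=o(b_i^2/\rho)$ |
| $\Delta=\kappa_\tau-\kappa_{\tau'}$ | $t\lvert\Delta\rvert+t^2\lvert\Delta'\rvert\lesssim\delta^2$ | $\lvert\Delta\rvert\gg\rho^2/t,\ \ \Delta'=o(\Delta^2/\rho^2)$ |

For the first entry, note that $t|\pi_i'|\lesssim(1+|\Lambda|t)|\pi_i|\lesssim\rho$, so $t|\pi_i'|$ is itself small.

### 3.4 Energy estimates

Call two pieces *equivalent* if $\kappa_\tau-\kappa_{\tau'}$ is small. By the table, this is an equivalence relation. Put $Y_k=\rho(k)|g^k|+\rho(k)^2/t$, so that $Y_k\lesssim\rho(k)^2$.

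**Lemma 6.** *After shrinking, there is a piece $\tau_0$ such that $E_k=\Phi(k,y^k)-\kappa_{\tau_0}(k)$ and $P_k^\pm=E_k\pm\frac14D_k$ satisfy*

$$|E_k|\lesssim Y_k,\qquad P^+_{k+1}\le P^-_k+\min\{W_k,W_{k+1}\},\qquad W_k=\frac{D_k}{100}+O\Big(\frac{\delta(k)(|y^k|+\delta(k))}{t^2}\Big).$$

*Proof.* Let $|s-k|\le1$ and $|y|\le2\rho$, let $\tau$ be active, and put $g=\nabla\Phi(s,y)$. Then

$$\Phi-\kappa_\tau=\sum_{\text{small fast}}\tfrac12a_i(y_i-\pi_i)^2+\sum_{\text{other}}\big(\tfrac12a_iy_i^2-b_iy_i\big).\tag{10}$$

For a large mode, $|g_i|=(1+o(1))|b_i|$. Term by term, the table gives

$$|\Phi-\kappa_\tau|\lesssim\rho|g|+\rho^2/t,\qquad |\partial_sg|\le o(|g|^2/\rho)+O(\delta/t),$$
$$|\partial_s(\Phi-\kappa_\tau)|\le o(|g|^2)+O(\delta|g|/t+\delta|y|/t^2).\tag{11}$$

Now fix $y=y^k$ and let $s$ vary. Since $|g^k|\le2\rho$, Gronwall's inequality yields

$$|g(s)-g^k|\le o(|g^k|)+O(\delta/t).\tag{12}$$

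Choose one representative $\kappa_\tau$ from each equivalence class. Their order is constant on the range. Let $\kappa$ be a representative or the mean of two adjacent representatives, and put $f(s)=\Phi(s,y^k)-\kappa(s)$.

For active $\tau$, the function $\kappa_\tau-\kappa$ is one difference $\Delta$ or the mean of two. By adjacency, each of these is $O(|\kappa_\tau-\kappa|)=O(|f|+Y_k)$. Hence $f'=o(Y_k)$ wherever $|f|\lesssim Y_k$. So if $|f|\lesssim Y_k$ at one point of $[k-1,k+1]$, the same holds throughout. Any large $\Delta$ that occurs is then $O(\rho|g^k|)$, and we obtain

$$|f(s)-f(k)|+|g^k||g(s)-g^k|\le o(D_k)+O\big(\delta|g^k|/t+\delta(|y^k|+\delta)/t^2\big).\tag{13}$$

Apply (9) at time $k+1$ to $y^k$ and $y^{k+1}$. Its last term is $\frac18|g(k+1)-g^k|^2$, so

$$\Phi(k+1,y^{k+1})+\tfrac14D_{k+1}\le\Phi(k+1,y^k)-\tfrac14D_k+\tfrac12|g^k||g(k+1)-g^k|.\tag{14}$$

Let $\kappa$ be a mean of adjacent representatives. Suppose that $\Phi(k,y^k)\le\kappa(k)$ and $\Phi(k+1,y^{k+1})>\kappa(k+1)$. Then $f(k)\le0$, and $f(k+1)\ge-O(Y_k)$ by (14), so (13) applies. Moreover, $\rho^2/t\ll|\kappa_\tau-\kappa|\lesssim Y_k$ forces $|g^k|\gg\rho/t$. The right side of (13) is then $o(D_k)$, and (14) gives a contradiction.

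Thus $\Phi(k,y^k)$ crosses each mean at most once. After shrinking, one fixed representative $\kappa_{\tau_0}$ is nearest to it. By (11), $|E_k|\lesssim Y_k$. Now (13) and (14) with $\kappa=\kappa_{\tau_0}$ give the inequality with $W_k$. Applying (9) at time $k$ instead, and (13) at the point $y^{k+1}$, gives it with $W_{k+1}$. ∎

**Lemma 7.** *We have*

$$\sum_{1/4\le j/k\le4}D_j\lesssim\eta(k)\rho(k)^2/t .$$

*In particular, $z$ varies by $O(\sqrt{\eta(k)}\,\rho(k))$ on this window.*

*Proof.* **A rough bound.** Let $I$ be an interval whose ends have ratio between 2 and 16, and put $R=\max_I\rho$. On $I$,

$$P^+_{j+1}\le P^+_j-0.49D_j+O(R^2/t^2),\qquad |P_j^+|\lesssim R\sqrt{D_j}+R^2/t\lesssim R^2 .$$

If $|P_j^+|\ge C_1R^2/t$ with $C_1$ large, then $P^+_{j+1}\le P^+_j-c(P^+_j)^2/R^2$. While this persists and $P^+$ keeps its sign, $1/P^+$ increases by at least $c'/R^2$ per step. This cannot last for a third of $I$. So $P^+\le C_1R^2/t$ somewhere in the first third, and $P^+\ge-C_1R^2/t$ somewhere in the last. Summing gives

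$$|P^\pm_j|\lesssim R^2/t\quad\text{and}\quad\sum D_j\lesssim R^2/t\qquad\text{on the middle third of }I.\tag{15}$$

Call step $j$ *regular* if a piece active at $(j,y^j)$ has only small modes and is equivalent to $\tau_0$. Otherwise a large mode, or a large $\Delta$ with $|\Delta|\lesssim Y_j$, forces $|g^j|\gtrsim\ell(j)/t$ for some large scale $\ell$. Then $D_j\gg R^2/t^2$ by Lemma 5. Hence all but $o(t)$ steps of the middle third are regular.

**The forward estimate.** Fix $k$, and put $\rho=\rho(k)$ and $B=\eta(k)\rho^2/t$. For $j\ge k$ with $\frac1{16}\le j/k\le16$, let $U_j=D_k+\dots+D_{j-1}$. Then $|z^j|^2\lesssim\rho^2+tU_j$ and $\delta(j)\lesssim\eta(k)\rho$. Summing Lemma 6 with the earlier of its two error terms, and using Young's inequality, gives

$$P_j^+\le P_k^+-0.4U_j+O(B).$$

At a regular step, a fast mode contributes $g_i^2/(2(1-\chi_i))$ to $P_j^+$. A slow mode has $|y^j_i|\lesssim|z^j|+\delta(j)$, because $z_i^j=(1+a_i/2)y^j_i-b_i/2$. By (10),

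$$P_j^+\ge-\frac{D_j}{2(e^{A\beta_+}-1)}-\frac{U_j}{20}-O(B).$$

For a large constant $C_2$, the nondecreasing sequence $X_j=\frac13U_j-P_k^+-C_2B$ therefore satisfies $X_j\le-P_j^+$. At regular steps with $X_j\ge0$ it also satisfies

$$X_{j+1}\ge\big(1+\tfrac23(e^{A\beta_+}-1)\big)X_j\ge e^{A\beta_+/2}X_j.$$

Let $I$ be the part of $\{\frac1{16}\le j/k\le16\}$ to the right of the window. Its middle third contains at least $t/20$ regular steps, which multiply a positive $X$ by at least $e^{250\beta_+t}$. On the other hand, (8) and (15) give $X_j\le O(e^{32\beta_+t}\rho^2/t)$ there. So $X\le O(B)$ at the start of $I$. If $U^+$ is the sum of $D_j$ over the window with $j\ge k$, this says

$$\tfrac13U^+-P_k^+\le O(B).$$

**The backward estimate.** For $j\le k$, put $U_j=D_{j+1}+\dots+D_k$. The later error term in Lemma 6 gives $P_j^-\ge P_k^-+0.4U_j-O(B)$. At a regular step, a fast mode contributes $\chi_ig_i^2/(2(1-\chi_i))$ to $P_j^-$, and slow modes have $|y_i^j|\lesssim|z^{j+1}|+\delta(j)$. Hence

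$$P_j^-\le\frac{D_j}{2(e^{A\beta_-}-1)}+\frac{U_j}{20}+O(B).$$

The same argument, run to the left, gives $\frac13U^-+P_k^-\le O(B)$, where $U^-$ is the sum over the window with $j\le k$. Add the two estimates. Both sums contain $D_k$, and $P_k^+-P_k^-=\frac12D_k$, so the lemma follows. ∎

### 3.5 The asymptotic form of the remainder

**Lemma 8.** *After shrinking, there are $\varphi=ct^\alpha$ with $c>0$ and $\alpha\ge0$, a fixed vector $w\ne0$, and a piece $\tau$ such that*

$$z^k=\varphi(k)(w+o(1)).$$

*For each mode of $\tau$, the residual*

$$R_i(k)=\big[(1+\tfrac12a_i)\varphi(k+1)-(1-\tfrac12a_i)\varphi(k)\big]w_i-b_i(k)$$

*is $o((|a_i|+1/t)\varphi)$. If $\alpha=0$ and the mode is slow, then $\sum_k|R_i(k)|=o(\varphi)$.*

*Proof.* We first show that

$$\rho(k')\le\big(1+O(\sqrt{\eta(k)})\big)\rho(k)\qquad\text{for }\tfrac12\le k'/k\le2.\tag{16}$$

The value $\ell_*(k')\le\ell_*(k)+O(\delta_0(k))$ obeys this bound. Let $j$ be a peak for $k'$. If $\frac13\le j/k\le3$, Lemma 7 gives the same bound for $\rho_0(k')\le\hat z_j$.

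Otherwise, take $j'$ between $j$ and $k'$ with $|j-j'|\approx|j|/4$. Maximality gives $\hat z_{j'}=o(\hat z_j)$, so Lemma 7 at $j$ yields $\rho_0(j)=\hat z_j\lesssim\sqrt{\eta(j)}\,\rho(j)$. This forces $\hat z_j\lesssim\ell_*(j)$. Hence $\rho_0(k')=o(\ell_*(k'))$, and (16) holds again.

Follow $\delta_0/\rho$ along points $k_0,2k_0,4k_0,\dots$ spanning the range. While this ratio is below a small constant, (16) shows that each doubling multiplies it by at least $1.2$. Once it exceeds that constant, it stays bounded below. After shrinking we are in one of two cases.

**Case 1: $\sum_j\sqrt{\eta(2^jk_0)}\to0$.** This is the case in which $\delta_0/\rho$ stays small, since the other terms of $\eta$ also vary at least geometrically. By (16) and Lemma 7, $\rho\asymp\varphi$ for a constant $\varphi$, and $z^k=\varphi(w+o(1))$.

By Lemma 7 some step has $|g^k|\lesssim\varphi/t$. Its active piece $\tau$ has only small modes. For a fast mode, $y^k_i-\pi_i(k)=g^k_i/a_i=o(\varphi)$ at this step. The total variation of $\pi_i$ is $O(\varphi\sum_j\eta(2^jk_0))=o(\varphi)$, so $\pi_i=\varphi(w_i+o(1))$ everywhere. For a slow mode, the same sum bounds $\sum_k(|a_i|\varphi+|b_i|)$. This gives the residual estimates.

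**Case 2: $\rho\asymp\delta_0$.** Put $\varphi=\delta_0=ct^\alpha$, where $\alpha\ge\frac12$. By Lemmas 3 and 5, after shrinking, the functions

$$\pi_i/\varphi\ \text{(small fast modes)},\qquad sb_i/\varphi\ \text{(small slow modes)},\qquad t\Delta/\varphi^2\ \text{(small }\Delta)\tag{17}$$

converge to constants and have derivatives $o(1/t)$. Define

$$L_k=\frac t{\varphi^2}\Big(P_k^++\frac{\alpha|z^k|^2}{2k}\Big),\qquad v_k=\frac t\varphi\Big(g^k+\frac{\alpha y^k}k\Big).$$

By (15), $L_k$ is bounded. We claim that

$$L_{k+1}-L_k\le\big(-\tfrac14|v_k|^2+o(1)\big)/t.\tag{18}$$

Lemma 6 bounds the left side by $t\varphi^{-2}[-0.4D_k+O(\varphi|g^k|/t+\varphi^2/t^2)]$. This proves (18) when $|g^k|\ge C_3\varphi/t$ for a large constant $C_3$.

Otherwise, follow the path $y(s)=(s/k)^\alpha y^k$ for $s\in[k,k+1]$. By (12), (13) and the Lipschitz bound on $\nabla\Phi$, we have $g=O(\varphi/t)$ and $E:=\Phi-\kappa_{\tau_0}=O(\varphi^2/t)$ along it. So every active piece has only small modes and is equivalent to $\tau_0$. From (10) and (17),

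$$E=\Delta-\sum_{\text{slow}}b_iy_i+o(\varphi^2/t),\qquad \frac{dg}{ds}=o(\varphi/t),\qquad \frac{dE}{ds}=\frac{2\alpha-1}sE+o(\varphi^2/t^2),\tag{19}$$

where $\Delta=\kappa_\tau-\kappa_{\tau_0}$. For the fast modes we used $\frac{d}{ds}(y_i-\pi_i)=\alpha g_i/(a_is)+o(\varphi/t)=o(\varphi/t)$. Thus $tE/\varphi^2$ changes by $o(1/t)$ along the path.

Inequality (9) at time $k+1$, applied to $y(k+1)$ and $y^{k+1}$, now shows that $tP^+/\varphi^2$ increases by at most

$$t\varphi^{-2}\big(-\tfrac12D_k+\tfrac12|\alpha y^k/k|^2\big)+o(1/t).$$

The second term of $L$ increases by $t\varphi^{-2}\big(-\alpha (g^k)^Ty^k/k-|\alpha y^k/k|^2\big)+o(1/t)$. The sum is $(-\frac12|v_k|^2+o(1))/t$, which proves (18).

If $v_k=o(1)$, the step is regular. For its piece $\tau$, we have $z_i^k=\pi_i+o(\varphi)$ in fast modes and $z_i^k=kb_i/\alpha+o(\varphi)$ in slow modes. By (17) and (19), $z^k/\varphi$ and $L_k$ are then within $o(1)$ of a fixed vector $w^\tau$ and a fixed number $L^\tau$.

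By (18), whenever $L_{k+1}>L_k$, both values lie within some $\varepsilon=o(1)$ of one $L^\tau$. So the finitely many levels $L^\tau\pm2\varepsilon$ are never crossed upwards. After shrinking, $L$ stays within $2\varepsilon$ of one $L^\tau$ or is monotone. In either case we may assume that its oscillation is $o(1)$.

Now (18) gives $\sum|v_k|^2/t=o(1)$ over each dyadic window. The increments of $z^k/\varphi$ are $O(|v_k|/t+1/t^2)$. So on each window $z^k/\varphi$ varies by $o(1)$ and comes within $o(1)$ of some $w^\tau$. These vectors form a finite set, hence $z^k/\varphi\to w=w^\tau$ for a single $\tau$. The residual estimates follow from the formulas for $w^\tau$.

**Nonvanishing.** Suppose $w=0$ in either case. Peaks lie within three segments and $\beta_\pm t\to\infty$, so $\rho_0=o(\varphi)$ after deleting marks at the ends. Since $\max\{\rho_0,\ell_*\}\asymp\varphi$, the scale $\ell_*$ has become large. This contradicts the maximal choice of the large scales. ∎

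### 3.6 Proof of Theorem 1

Take $\tau$ from Lemma 8 and a mark $k$ with a neighbouring mark on each side. For a mode of $\tau$, put

$$d(j)=\varphi(j)w_i-\theta^{-j}(\xi_\tau(j)-\xi(j))_i.$$

Then $\theta^{-j}(x^j-\xi_\tau(j))_i=d(j)+o(\varphi(j))$. Since $\xi_\tau$ is a $\tau$-solution,

$$(1+\tfrac12a_i)\,d(j+1)-(1-\tfrac12a_i)\,d(j)=R_i(j).\tag{20}$$

If $\nu_i=0$, then $a_i=2$ and $d=o(\varphi)$.

If $\nu_i>0$, put $\psi(j)=\chi_i^{-j}\varphi(j)$. In the notation of (6), $c_i(j)=\chi_i^{-j}d(j)+o(\psi(j))$. Recall that $\chi_i=(1-\frac12a_i)/(1+\frac12a_i)$.

Suppose first that the mode is fast or $\alpha>0$. Then $(1+\frac12a_i)\varphi(j+1)-(1-\frac12a_i)\varphi(j)$ has constant sign and has size $\asymp(|a_i|+1/t)\varphi$. So $\psi$ is monotone. By (20) and Lemma 8, each increment of $\chi_i^{-j}d(j)$ is $o(1)$ times the corresponding increment of $\psi$. For the neighbouring mark $k'$ with $\psi(k')\le\psi(k)$ we obtain

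$$|c_i(k)-c_i(k')|=o(\psi(k)).$$

If the mode is slow and $\alpha=0$, the same conclusion follows from $\chi_i^{-j}=1+o(1)$ and $\sum|R_i|=o(\varphi)$.

By (6), $c_i(k)=o(\psi(k))$. Altogether,

$$|x^k-\xi_\tau(k)|=o(\theta^k\varphi(k)),\qquad\text{whereas}\qquad|x^k-\xi(k)|=\theta^k\varphi(k)(|w|+o(1)).$$

Since $w\ne0$, this contradicts (7). ∎

## 4 Algorithms

### 4.1 Exact acceleration of PP

For an active set $\tau$, the equalities in (3) define an affine map $x^+=T_\tau x$ with symmetric positive semidefinite linear part. Feasibility and the inequalities in (3) define a polyhedron $\Omega_\tau$, with at most $2n$ inequalities, on which $T_\tau$ is the PP map.

**Algorithm 1** (exactly accelerated PP). Input: $x^0$ and $K\ge2$. Set $k=0$. While $k<K$:

1. Solve (2) at $x^k$, for instance by the homotopy method of [20]. Let $\tau$ be the active set of the solution.
2. Find the largest $j\le K-k$ such that $x^k,T_\tau x^k,\dots,T_\tau^{j-1}x^k\in\Omega_\tau$.
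3. Set $x^{k+j}=T_\tau^jx^k$ and $k\leftarrow k+j$.

**Theorem 3.** *Algorithm 1 returns the $K$-th PP iterate after at most $N_n+1$ passes, for all data and all $K$. Each pass needs one strictly convex BQP, one symmetric eigendecomposition, and $\operatorname{poly}(n)\log^2K$ further real arithmetic operations and comparisons.*

*Proof.* Exactness follows from (3). If a pass is not the last, the active set of $x^{k+j+1}$ differs from that of $x^{k+1}$. So Theorem 2 bounds the number of passes.

Along the orbit of $T_\tau$, each inequality of $\Omega_\tau$ gives a sequence $f(j)$, $j\ge1$. It is annihilated by a product of at most $n+1$ operators $f\mapsto f(\cdot+1)-\nu f$ with $\nu>0$. Where $f(\cdot+1)-\nu f$ has constant sign, $\nu^{-j}f(j)$ is monotone. Recursively, $O(n^2)$ bisections locate all sign changes of $f$. Each evaluation costs $\operatorname{poly}(n)\log K$ operations by repeated squaring. ∎

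### 4.2 The continuous-time algorithm

Let $\Omega$ be a nonempty polyhedron given by $p$ inequalities, with normal cone $N_\Omega$. Consider

$$\dot x\in-Qx-r-N_\Omega(x),\qquad x(0)\in\Omega.\tag{21}$$

**Theorem 4.** *The half-line $[0,\infty)$ splits into a number of intervals bounded in terms of $n$ and $p$, on each of which $x$ follows the gradient flow of $q$ on the affine hull of one face. The solution, as a function of time and of all the data, is definable in the real exponential field. In particular, for a semialgebraic set $S$, the set $\{s:x(s)\in S\}$ has a number of components bounded in terms of $n$, $p$ and the number and degrees of the polynomials defining $S$.*

*Proof.* The operator $x\mapsto Qx+r+N_\Omega(x)$ becomes maximal monotone after adding a multiple of the identity. So (21) has a unique solution, which is the locally uniform limit, as $\gamma\to\infty$, of the PP iterates placed at times $k/\gamma$ [5].

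While the iterates stay in the relative interior of one face, $\gamma(x^{k+1}-x^k)$ is the projection of $-Qx^{k+1}-r$ onto its tangent space. By Theorem 2 we can pass to a subsequence along which the list of faces is fixed and the switching times converge in $[0,\infty]$. This proves the first claim.

The exponential of a symmetric matrix is definable through its spectral decomposition. Hence a first-order formula expresses that a curve with boundedly many such arcs solves (21). The last claim follows from o-minimality of the real exponential field [21] and uniform finiteness in definable families. ∎

## 5 Examples

**Example 1 (the bound must be exponential).** The construction is modelled on exponentially long parametric solution paths such as those of [13]. Take variables $|x_0|\le2L$ and $0\le x_j\le2$ for $1\le j\le n-1$. Put

$$v_0=x_0/L,\qquad v_j=4x_j-2v_{j-1}-1,\qquad q=\sum_{j=1}^{n-1}\varepsilon^j(x_j-v_{j-1})^2-x_0.$$

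For fixed $v_0\in[-1,1]$, $q$ is strongly convex in the other variables. Its minimizer satisfies $x_j=\max\{v_{j-1},0\}+O(\varepsilon)$, so $v_j=2|v_{j-1}|-1+O(\varepsilon)$. Fix a small $\varepsilon$. Then $v_{n-2}$ alternates between values near $1$ and near $-1$ at $2^{n-2}+1$ values of $v_0$.

Run (2) with $\gamma=1$ from the minimizer at $v_0=-1$. Each step increases $x_0$ by $1+O(1/L)$. In the other variables it is a contraction towards the current minimizer, with a factor independent of $L$. They therefore stay within $O(1/L)$ of that minimizer. By (3), $x_{n-1}=\max\{v_{n-2}+O(1/L),0\}$. For large $L$ the active set changes at least $2^{n-2}$ times. Thus $N_n\ge2^{n-2}$, even for convex problems.

**Example 2 (long steps fail).** Let $r=0$, $\Omega=[-1,1]\times[0,1]$ and

$$Q=\begin{pmatrix}3/2&-1/4\\-1/4&1\end{pmatrix}.$$

The step $1$ lies between $1/\lambda_{\max}(Q)$ and $2/\lambda_{\max}(Q)$. For $0<a\le1$, gradient projection with this step maps

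$$(a,0)\mapsto(-a/2,\,a/4)\mapsto(5a/16,\,0).$$

The iterates converge, but the active set changes at every step. So Theorem 2 does not extend to indefinite $C$.

## 6 Conclusion

Every PP sequence for a BQP consists of a number of linear iterations that is bounded by the dimension alone. Ill conditioning, degeneracy and negative curvature can make these stretches arbitrarily long, but cannot push their number beyond $N_n$. Each stretch can be skipped exactly. Our compactness argument leaves the growth of $N_n$ open; in particular, we do not know whether $N_n\le2^{\operatorname{poly}(n)}$.
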